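\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vecv}{\boldsymbol{v}}
\newcommand{\vecz}{\boldsymbol{z}}
\newcommand{\Ls}{L$^*$}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}

\begin{document}

\title{Variance Competitiveness for Monotone Estimation:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a monotone estimation problem (MEP), a function of the data must be estimated from a sample whose precision is governed by a single random seed. Such problems arise in the analysis of coordinated samples. An unbiased nonnegative estimator is $c$-competitive if, on all data, the expectation of its square is within a factor $c$ of the best possible for that data.

Cohen (2014) showed that her $\alpha$\Ls\ estimator has worst-case ratio between $4\alpha^2/(2\alpha-1)^2$ and $4\alpha^3/(2\alpha-1)^2$. Hence the \emph{universal ratio}, the best guarantee available for all MEPs, is at most $3.375$.

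We give a short proof of this theorem, which uses only a decomposition into step functions and the inequality of arithmetic and geometric means. The argument yields the exact worst-case ratio for every $\alpha\ge1$, and at $\alpha=2$ it bounds the universal ratio by $2$. A separate calculation replaces the computer-generated lower bound of $1.44$ by $3/2$.
\end{abstract}

\section{Introduction}

A sampling scheme maps data $\vecv$ from a domain ${\bf V}$ and a uniformly random \emph{seed} $u\in(0,1]$ to an outcome $S(u,\vecv)$, which includes the seed. The outcome tells us that the data lies in
\[
S^*(u,\vecv)=\{\vecz\in{\bf V}\mid S(u,\vecz)=S(u,\vecv)\}.
\]
The scheme is \emph{monotone} if this set can only grow with $u$. In a \emph{monotone estimation problem} (MEP) \cite{Cohen:PODC}, we are given such a scheme and a function $f:{\bf V}\to[0,\infty)$, and we seek an unbiased nonnegative estimator of $f(\vecv)$. The motivating example is a single key in coordinated samples of several data sets. Adding the estimates over keys gives estimates of distances and other aggregates.

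Usually no estimator has the least variance on all data at once. Cohen and Kaplan \cite{CK} therefore proposed to compare an estimator, on each data vector, with the best estimator for that vector, and they showed that a constant ratio is attainable. Cohen obtained the ratio $4$ with the \Ls\ estimator \cite{Cohen:PODC}, and then introduced the $\alpha$\Ls\ estimators, $\alpha\geq1$. Her main theorem \cite[Theorem~3.1]{Cohen:tight} has two parts:
\begin{quote}
$\bullet$ On every instance, the ratio of $\alpha$\Ls\ is at most $4\alpha^3/(2\alpha-1)^2$.

$\bullet$ No bound below $4\alpha^2/(2\alpha-1)^2$ holds for $\alpha$\Ls\ on all instances.
\end{quote}
The choice $\alpha=3/2$ bounds the universal ratio by $27/8$. The proof in \cite{Cohen:tight} passes to a differential equation and first settles convex lower bound functions by a Hardy-type inequality. Most of the work goes into comparing a general lower bound function with its lower hull, by splitting the hull into linear pieces, discretizing each piece, and optimizing over the breakpoints. That comparison, stated for $\alpha\in(1,2]$, costs the extra factor $\alpha$.

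The other closely related work is on online speed scaling \cite{YDS}. Read $1-u$ as time, the lower bound function as the work released so far, and the estimate as the speed of a processor. With a common deadline and quadratic power, $\alpha$\Ls\ becomes the algorithm qOA of Bansal, Chan, Katz and Pruhs \cite{BCKP}, with $q=\alpha$. Their potential function analysis allows arbitrary deadlines and gives a ratio of about $2.4$ for a tuned value of $q$. A constant below $27/8$ is thus already implicit in their work. Here we need a bound for every $\alpha$.

In Section~\ref{upper:sec} we prove Cohen's theorem by comparing $\alpha$\Ls\ directly with an arbitrary competing estimator. We use the competitor's estimates as weights to write the lower bound function as a mixture of step functions. The estimator is explicit on a step function, so the expectation of its square is an explicit quadratic form in these weights, and one application of the AM--GM inequality bounds it. There is no convex case, lower hull, discretization or potential function, and the optimal estimates need not be known. The constant turns out to be exact, and its minimum over $\alpha$ is $2$.

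The tools are classical. The decomposition is the layer-cake formula, and the AM--GM step is Schur's test \cite{Schur} with the power weights customary for homogeneous kernels \cite[Chapter~IX]{HLP}. Both are carried out in full below. Quadratic forms were also used in \cite{YDS} to analyze the Average Rate algorithm. Our tight instances are modifications of Cohen's power-law instances.

In Section~\ref{lower:sec}, which is independent of the main proof, we show that the universal ratio is at least $3/2$. The bound reported in \cite{Cohen:tight}, from a computer search, is $1.44$.

\section{Preliminaries}

We write $\hat f(u,\vecv)$ for the estimate on the outcome $S(u,\vecv)$, and $\|g\|^2=\int_0^1g(u)^2\,du$. Let $\opt(\vecv)$ be the infimum of $\|\hat f(\cdot,\vecv)\|^2$ over all unbiased nonnegative estimators. We consider only MEPs that have such an estimator. An estimator is \emph{$c$-competitive} if $\|\hat f(\cdot,\vecv)\|^2\le c\,\opt(\vecv)$ for all $\vecv$. The \emph{universal ratio} is the infimum of those $c$ for which every MEP admitting an unbiased nonnegative estimator with finite variances admits a $c$-competitive one.

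Fix the data $\vecv$. Its \emph{lower bound function} is
\[
F(x)=\inf\{f(\vecz)\mid \vecz\in S^*(x,\vecv)\},\qquad x\in(0,1].
\]
It is non-increasing and at most $f(\vecv)$. By monotonicity, every $\vecz\in S^*(x,\vecv)$ has the same outcomes as $\vecv$ for all seeds $u\ge x$. In particular, the outcome $S(x,\vecv)$ determines $F$ on $[x,1]$.

We call an integrable function $h\ge0$ \emph{feasible} for a function $F$ if
\begin{equation}\label{feas:eq}
H(x)\le F(x)\le H(0)\quad\text{for all }x\in(0,1],\qquad\text{where } H(x)=\int_x^1h(s)\,ds .
\end{equation}
For any unbiased nonnegative estimator $\hat f$, the function $h=\hat f(\cdot,\vecv)$ is feasible for the lower bound function of $\vecv$. Indeed, $H(0)=f(\vecv)$, and $H(x)=\int_x^1\hat f(u,\vecz)\,du\le f(\vecz)$ for each $\vecz\in S^*(x,\vecv)$. This observation from \cite{CK,Cohen:PODC} is all that the upper bound needs to know about competing estimators.

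Our examples use \emph{PPS sampling} of a number $v\in[0,1]$: the outcome reveals $v$ when $u\le v$, and otherwise reports only that $v<u$.

\section{Upper bound on the universal ratio}\label{upper:sec}

Fix $\alpha\ge1$. On data with lower bound function $F$, the $\alpha$\Ls\ estimate \cite{Cohen:tight} for seed $x$ is $\hat f_F(x)$, where
\begin{equation}\label{def:eq}
\frac{x}{\alpha}\,\hat f_F(x)+\int_x^1\hat f_F(u)\,du=F(x),\qquad x\in(0,1].
\end{equation}
The equation is linear, and it has at most one solution on any interval $[x_0,1]$: if $d$ is the difference of two solutions, then $x^{-\alpha}\int_x^1d(u)\,du$ has derivative zero and vanishes at $1$. So the estimate depends only on the outcome.

In \cite{Cohen:tight} it is assumed that $F(1)=0$, and other instances are first shifted. We do not need this assumption, and we treat the shift at the end of the section. That paper also mentions a variant with truncated estimates. Its proof analyzes only the untruncated equation \eqref{def:eq}, and so does ours.

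Set
\[
\gamma=\max\{\tfrac12,\alpha-1\},\qquad
c_\alpha=\frac{\alpha^2}{(\alpha-\gamma)(\alpha+\gamma-1)}=
\begin{cases}
4\alpha^2/(2\alpha-1)^2, & 1\le\alpha\le3/2,\\
\alpha^2/(2\alpha-2), & \alpha\ge3/2 .
\end{cases}
\]

\begin{theorem}\label{main:thm}
For every $\alpha\ge1$, the $\alpha$\Ls\ estimator is unbiased, nonnegative and $c_\alpha$-competitive. The supremum of its ratio over instances equals $c_\alpha$. In particular, the universal ratio is at most $c_2=2$.
\end{theorem}

This contains both parts of Cohen's theorem, because
\begin{equation}\label{compare:eq}
\frac{4\alpha^2}{(2\alpha-1)^2}\le c_\alpha\le\Big(2-\frac1\alpha\Big)c_\alpha\le\frac{4\alpha^3}{(2\alpha-1)^2}.
\end{equation}
For $\alpha\le3/2$, the first inequality is an equality and the last reduces to $(\alpha-1)^2\ge0$. For $\alpha\ge3/2$, they reduce to $(2\alpha-3)^2\ge0$ and $2\alpha(2\alpha-3)+1\ge0$.

The upper bound is the following lemma.

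\begin{lemma}\label{main:lem}
Let $F$ be non-increasing and let $h$ be feasible for $F$. Then \eqref{def:eq} has a solution $\hat f_F\ge0$, and
\[
\int_0^1\hat f_F(x)\,dx=H(0),\qquad \|\hat f_F\|^2\le c_\alpha\|h\|^2 .
\]
\end{lemma}

\begin{proof}
All integrands below are nonnegative, so we may exchange integrals freely.

\emph{Decomposition into steps.} For $s\in(0,1]$, let $I_s=\{x\in(0,1]\mid F(x)\ge H(s)\}$. This is an interval with endpoints $0$ and $t(s)$, where $t$ is non-decreasing. By \eqref{feas:eq} it contains $s$, so
\[
t(s)\ge s .
\]
For fixed $x$, continuity of $H$ and \eqref{feas:eq} show that $\{s\in[0,1]\mid H(s)\le F(x)\}$ is an interval $[\sigma,1]$ with $H(\sigma)=F(x)$. That is,
\[
F(x)=\int_0^1h(s)\,\one_{I_s}(x)\,ds .
\]
By substitution, the function $k_s(x)=\alpha x^{\alpha-1}t(s)^{-\alpha}\,\one_{I_s}(x)$ solves \eqref{def:eq} with right-hand side $\one_{I_s}$, and it has integral $1$. Therefore
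\begin{equation}\label{mix:eq}
\hat f_F(x)=\int_0^1h(s)\,k_s(x)\,ds
\end{equation}
solves \eqref{def:eq}, is nonnegative, and has integral $H(0)$.

\emph{The quadratic form.} Squaring \eqref{mix:eq} and integrating over $x$ gives
\[
\|\hat f_F\|^2=\int_0^1\!\!\int_0^1h(r)h(s)\,K\big(t(r),t(s)\big)\,ds\,dr,
\qquad
K(a,y)=\frac{\alpha^2}{2\alpha-1}\cdot\frac{\min\{a,y\}^{\alpha-1}}{\max\{a,y\}^{\alpha}} .
\]
By the AM--GM inequality,
$2h(r)h(s)\le h(r)^2\big(t(r)/t(s)\big)^\gamma+h(s)^2\big(t(s)/t(r)\big)^\gamma$.
Since $K$ is symmetric, the two terms contribute equally, and
\begin{equation}\label{schur:eq}
\|\hat f_F\|^2\le\int_0^1h(r)^2\int_0^1\phi_{t(r)}\big(t(s)\big)\,ds\,dr,
\end{equation}
where
\[
\phi_a(y)=K(a,y)\Big(\frac ay\Big)^{\gamma}=\frac{\alpha^2}{(2\alpha-1)\,a}\cdot
\begin{cases}
(y/a)^{\alpha-1-\gamma}, & y\le a,\\
(y/a)^{-\alpha-\gamma}, & y\ge a .
\end{cases}
\]
Because $\gamma\ge\alpha-1$, the function $\phi_a$ is non-increasing. Since $t(s)\ge s$, for every $a>0$ we get
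\[
\int_0^1\phi_a\big(t(s)\big)\,ds\le\int_0^\infty\phi_a(s)\,ds
=\frac{\alpha^2}{2\alpha-1}\Big(\frac1{\alpha-\gamma}+\frac1{\alpha+\gamma-1}\Big)=c_\alpha .
\]
Inserting this in \eqref{schur:eq} proves the lemma.
\end{proof}

Apply the lemma with $h$ the estimates of any unbiased nonnegative estimator on $\vecv$, and take the infimum over such estimators. This shows that $\alpha$\Ls\ is unbiased, nonnegative and $c_\alpha$-competitive. The next lemma completes the proof of Theorem~\ref{main:thm}.

\begin{lemma}\label{tight:lem}
There are instances with $F(1)=0$ on which the ratio of $\alpha$\Ls\ is arbitrarily close to $c_\alpha$.
\end{lemma}

\begin{proof}
For $\epsilon\in(0,1)$, let $h(s)=\max\{s,\epsilon\}^{-\gamma}$. Take PPS sampling on ${\bf V}=\{0\}\cup[\epsilon,1]$ with $f(v)=H(v)$. The estimator that returns $h(u)$ when $u>v$, and $0$ otherwise, is unbiased, nonnegative and bounded. Hence $\opt(0)\le\|h\|^2$.

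For the data $v=0$, we have $F(x)=H(0)$ for $x\le\epsilon$ and $F(x)=H(x)$ for $x>\epsilon$. Thus $I_s=(0,\max\{s,\epsilon\}]$. With $A=\alpha/(\alpha+\gamma-1)$, formula \eqref{mix:eq} gives
\[
\hat f_F(x)+Ax^{\alpha-1}=
\begin{cases}
A(\alpha+\gamma)\,\epsilon^{-\gamma}(x/\epsilon)^{\alpha-1}, & x\le\epsilon,\\
Ax^{-\gamma}, & x>\epsilon .
\end{cases}
\]
Put $J=\int_1^{1/\epsilon}y^{-2\gamma}\,dy$. As $\epsilon\to0$, we have $\|h\|^2=\epsilon^{1-2\gamma}(1+J)\to\infty$. The bounded term $Ax^{\alpha-1}$ is therefore negligible, and
\[
\lim_{\epsilon\to0}\frac{\|\hat f_F\|^2}{\|h\|^2}
=A^2\lim_{\epsilon\to0}\frac{(\alpha+\gamma)^2/(2\alpha-1)+J}{1+J}.
\]
If $\alpha\le3/2$, then $J\to\infty$ and the limit is $A^2=c_\alpha$. If $\alpha>3/2$, then $\alpha+\gamma=2\alpha-1$ and $J\to1/(2\alpha-3)$, so the limit is $A^2(2\alpha-2)=c_\alpha$.
\end{proof}

\paragraph{The shifted estimator.}
When $b=F(1)$ is positive, \cite{Cohen:tight} uses the estimate $b+\hat f_{F-b}$. Lemma~\ref{main:lem} gives Cohen's bound under this convention too. Let $\theta=1-1/\alpha$. Substitution in \eqref{def:eq} shows that $b+\hat f_{F-b}=\hat f_G$ for the non-increasing function $G(x)=F(x)-\theta bx$.

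Given $h$ feasible for $F$, choose $\sigma$ with $H(\sigma)=b$ and put $h_1=b+h\one_{(0,\sigma]}$. Then $\int_x^1h_1=\max\{H(x),b\}-bx$, so $h_1$ has integral $H(0)$ and is feasible for $F(x)-bx$. Also,
\[
\|h_1\|^2\le\|h\|^2+2b\,(H(0)-b)+b^2\le\|h\|^2+H(0)^2\le2\|h\|^2 .
\]
So $(1-\theta)h+\theta h_1$ has integral $H(0)$ and is feasible for $G$, and by convexity its squared norm is at most $(1+\theta)\|h\|^2$. By Lemma~\ref{main:lem}, the shifted estimator is unbiased and nonnegative, with ratio at most $(2-1/\alpha)c_\alpha$. By \eqref{compare:eq}, this is at most $4\alpha^3/(2\alpha-1)^2$.

\section{Lower bound on the universal ratio}\label{lower:sec}

We now consider arbitrary estimators. Like the instances of \cite{Cohen:tight}, and the adversary behind the lower bound $e/2$ for quadratic speed scaling \cite{BCKP}, our instance follows a fixed curve and stops at a point that the estimator cannot foresee. We average over the stopping point.

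\begin{theorem}
Consider PPS sampling on ${\bf V}=(0,1]$ with $f(v)=1/v$. This MEP has an unbiased nonnegative estimator with finite variances, and no unbiased nonnegative estimator is $c$-competitive with $c<3/2$.
\end{theorem}

\begin{proof}
Let $g(u)\ge0$ be the estimate on the outcome ``$v<u$''. By unbiasedness, the estimates on data $v$ for seeds $u\le v$ integrate to $1/v-\int_v^1g$. By the Cauchy--Schwarz inequality, the expectation of the square on $v$ is at least
\[
Q_g(v)=\int_v^1g(u)^2\,du+\frac1v\Big(\frac1v-\int_v^1g(u)\,du\Big)^2 .
\]
Conversely, any $g$ with $0\le g(u)\le u^{-2}$ extends to an unbiased nonnegative estimator that attains $Q_g(v)<\infty$ for all $v$: use a constant estimate on the outcomes that reveal $v$.

For $v\le1/2$, the choice $g(u)=\max\{u,2v\}^{-2}$ gives $Q_g(v)=\frac1{6v^3}+\frac1{2v^2}+\frac1v-\frac13$. For $v>1/2$, the choice $g=0$ gives $Q_g(v)=v^{-3}$. In both cases,
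\[
v^2\,\opt(v)\le\frac1{6v}+2 .
\]

Now let $g$ come from a $c$-competitive estimator. Apply $y^2\ge2my-m^2$ to the two squares in $Q_g(v)$, with $m=3/(4u^2)$ and $m=1/(4v)$ respectively. This yields
\[
c\Big(\frac1{6v}+2\Big)\ge v^2Q_g(v)\ge\frac1{4v}+\frac12\int_v^1g(u)\Big(\frac{3v^2}{u^2}-1\Big)du .
\]
Integrate over $v\in[\epsilon,1]$. The last term contributes a nonnegative amount, because
\[
\int_\epsilon^u\Big(\frac{3v^2}{u^2}-1\Big)dv=\epsilon-\frac{\epsilon^3}{u^2}\ge0\qquad\text{for }u\ge\epsilon .
\]
Hence $c\big(\tfrac16\ln(1/\epsilon)+2\big)\ge\tfrac14\ln(1/\epsilon)$, and letting $\epsilon\to0$ gives $c\ge3/2$.
\end{proof}

The universal ratio therefore lies in $[3/2,2]$. We do not determine its exact value. Since $c_\alpha\ge2$ for every $\alpha$, a better upper bound would need an estimator outside the family \eqref{def:eq}.

\end{document}
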